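# Pure Relative Structured Matrix Learning at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a matrix $A$ can be reached only through the products $Ax$ and $A^\top y$, and we want a $(1+\epsilon)$-optimal Frobenius approximation from a given $q$-dimensional linear family. Dewasurendra recently showed that $\widetilde O(\sqrt{q/\epsilon})$ products suffice for constant success probability. To fail with probability at most $\delta=e^{-\ell}$, that algorithm repeats its random stage, and the bound grows to $\widetilde O(\sqrt{q\ell/\epsilon}+\ell)$.

We determine the worst-case query complexity up to an absolute constant, jointly in all three parameters. For every $q\ge1$, $\epsilon<1/400$ and $\delta\le1/10$, it is

$$\Theta\left(\sqrt{\frac{q+\ell}{\epsilon}}+\min\left\{\frac{\ell}{\log(2+\epsilon\ell+\epsilon\ell^2/q)},\ \sqrt{\frac{q\ell}{\epsilon\log(2q/\epsilon)}}\right\}\right).$$

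The algorithm is nonadaptive and runs in polynomial time. The lower bound allows adaptive queries. When $q\epsilon\ge1$, failure probability $\exp(-\sqrt{q/\epsilon})$ costs $O(\sqrt{q/\epsilon})$ queries, where the earlier bound was $\widetilde O((q/\epsilon)^{3/4})$. We also improve the family-dependent spectral profile, in which the confidence factor becomes an additive term. The upper bound combines low-rank deflation, singular-value trimming, and a multiscale least-squares initializer. The lower bound hides a shift of suitable rank in the part of a Gaussian matrix that the algorithm has not seen.

## 1 Introduction

Hessians, solution operators and matrix functions are often much cheaper to apply than to write down. A structured surrogate for such an operator has to be learned from matrix-vector products, or matvecs. The surrogate is then used many times without further checks, so the probability that it is wrong matters.

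Fix a known subspace $\mathcal L\subseteq\mathbb R^{n\times m}$ of dimension $q$. From queries $x\mapsto Ax$ and $y\mapsto A^\top y$ to an arbitrary $A$, we seek $\widehat B\in\mathcal L$ with

$$\|A-\widehat B\|_F\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{B\in\mathcal L}\|A-B\|_F, \tag{1}$$

with probability at least $1-\delta$. Throughout, $\delta\le1/10$ and $\ell=\log(1/\delta)$.

Amsel et al. (2026a) showed that about $\sqrt q$ queries give a factor $3+\epsilon$ with an additive error. Dewasurendra (2026, Theorem 2) obtained (1). That algorithm reads the $s$ leading directions of a partial trace exactly and fits the rest by Gaussian least squares. If $\lambda$ is the next eigenvalue of the partial trace, it uses

$$s+C\ell\left[\max\{1,\lambda\}\log^2(2q)+\lambda/\epsilon\right] \tag{2}$$

queries. The factor $\ell$ comes from taking a median of independent runs. The accompanying lower bound is $\Omega(\sqrt{q/\epsilon})$ for $q\epsilon=\Omega(1)$, and it does not depend on $\delta$.

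We show that repetition loses polynomial factors, and we find the correct rate. Put

$$D=2+\epsilon\ell+\frac{\epsilon\ell^2}{q},\qquad D'=\frac{2q}{\epsilon},\qquad 
T=\sqrt{\frac{q+\ell}{\epsilon}}+\min\left\{\frac{\ell}{\log D},\ \sqrt{\frac{q\ell}{\epsilon\log D'}}\right\}. \tag{3}$$

**Contributions.**

- Every $q$-dimensional family admits (1) with $O(T)$ nonadaptive queries in polynomial time (Theorem 2).
- For $\epsilon<1/400$, adaptive algorithms need $\Omega(\min\{n,m,T\})$ queries on some family of dimension at most $q$ (Theorem 12). No relation among the parameters is assumed, and no logarithmic gap remains.
- For each individual family, (2) improves to a profile that is at most $s+C[(1+\lambda)(\log(2q)+1/\epsilon)+\ell]$ (Theorem 3).

Table 1: Worst-case queries for $q$-dimensional families at failure probability $e^{-\ell}$. Only absolute constants are omitted.

| Result | Upper bound | Lower bound |
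|---|---|---|
| Dewasurendra (2026) | $\sqrt{q\ell(\log^2(2q)+1/\epsilon)}+\ell\log^2(2q)$ | $\sqrt{q/\epsilon}$ if $q\epsilon=\Omega(1)$; $\sqrt q+1/\sqrt\epsilon$ in general |
| This paper | $T$ | $T$ |

**Why rank matters.** With $k$ Gaussian queries, one fixed direction is shrunk by a large factor $\kappa$ with probability about $\kappa^{-k}$. For $r$ directions the probability is about $\kappa^{-rk}$. The confidence attainable with $k$ queries therefore depends on how many directions of the residual must be missed before the answer is wrong. If $k\le q/\epsilon$, one direction can be enough. For larger $k$, exact queries make the unread part of the family so diffuse that about $\epsilon k/q$ directions are needed. These two cases produce the two branches of the minimum in (3).

## 2 Why Repetition Is Not Enough

The product $\ell/\epsilon$ in (2) belongs to the estimator, so a sharper analysis cannot remove it.

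**Proposition 1 (Rank-one obstruction).** *Let $\mathcal L$ be the $n\times n$ diagonal matrices, $n\ge2$. Read a fixed set of fewer than $n$ rows exactly. Fit the other rows by least squares from $k\ge1/\epsilon$ Gaussian right queries. Any rule that returns one of $h$ independent such fits, and fails with probability at most $\delta$ on every input, has $kh\ge c\ell/\epsilon$.*

*Proof.* Take $A=e_ie_j^\top$, where row $i$ is unread and $j\ne i$. Then $\mathrm{OPT}=1$, and a fit fails if $\widehat B_{ii}^2>3\epsilon$. If $g_i,g_j\in\mathbb R^k$ are the corresponding rows of the query matrix, then $\widehat B_{ii}=\langle g_i,g_j\rangle/\|g_i\|_2^2$. Given $g_i$, this is centered Gaussian with variance $\|g_i\|_2^{-2}$. Since $\|g_i\|_2^2\le2k$ with probability at least $1/2$, one fit fails with probability at least $e^{-C\epsilon k}$. All $h$ fits fail with probability at least $e^{-C\epsilon kh}$. □

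The residual in this example has rank one, so a low-rank sketch would recover it. Removing such components before averaging is the idea of Hutch++ (Meyer et al., 2021). Two further difficulties arise here. The residual is concealed by an arbitrarily large member of $\mathcal L$. Also, the rate (3) allows $\ell\gg k$, where the usual guarantees for a rank-$k$ sketch fail with probability larger than $\delta$.

## 3 Problem and Algorithm

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The matrix $Y_{>r}$ is $Y$ with its $r$ leading singular components removed. Gaussian matrices have independent standard normal entries. The letters $c,C$ denote positive absolute constants. For the sketch size $k$ in use, set

$$N(Y)=\|Y\|_F+\sqrt k\,\|Y\|.$$

Let $B_1,\dots,B_q$ be a Frobenius-orthonormal basis of $\mathcal L$. Put $B_\star=P_{\mathcal L}A$ and $R=A-B_\star$. By Pythagoras,

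$$\|\widehat B-B_\star\|_F\le\sqrt\epsilon\,\mathrm{OPT}\ \Longrightarrow\ (1)\ \Longrightarrow\ \|\widehat B-B_\star\|_F\le\sqrt{3\epsilon}\,\mathrm{OPT}. \tag{4}$$

**Splits.** Following Dewasurendra (2026), we use the partial traces $S_L=\sum_iB_iB_i^\top$ and $S_R=\sum_iB_i^\top B_i$. Each has trace $q$ and is independent of the orthonormal basis.

A *split* is a pair of orthogonal projectors $Q$ on $\mathbb R^n$ and $Q'$ on $\mathbb R^m$. Write $X^\circ=QXQ'$ and $C_i=B_i^\circ$. Querying $A^\top$ on $\ker Q$ and $A$ on $\ker Q'$ reveals $A-A^\circ$. A product with $A^\circ$ or its transpose costs one query. The same responses serve $A-B$ for every known $B$. We say that the split has *leverage* $\lambda$ if

$$\Big\|\sum_i\theta_iC_i\Big\|_F\le\|\theta\|_2\ \text{ for all }\theta,\qquad \sum_iC_iC_i^\top\preceq\lambda I. \tag{5}$$

The first condition always holds. Put $\mu=\min\{1,\lambda\}$ and $S=\sum_iC_i^\top C_i$.

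In the *balanced split*, $\ker Q$ and $\ker Q'$ are spanned by the $k$ leading eigenvectors of $S_L$ and $S_R$. It costs $2k$ queries and has leverage $\lambda=q/k$. It also satisfies $S\preceq\lambda I$ and $\operatorname{tr}S\le q$.

**Sketches.** For $G\in\mathbb R^{m\times k}$, define

$$E_G=\tfrac1kGG^\top-I,\qquad \xi_G(Y)=\big(\langle C_i,YE_G\rangle_F\big)_i,\qquad \mathcal T_GX=X+(X^\circ E_G)^\circ .$$

The matrix $\mathcal T_GX$ is computable from $X-X^\circ$ and $X^\circ G$. The operator $\mathcal T_G$ is self-adjoint and positive semidefinite. The coordinates of $P_{\mathcal L}(\mathcal T_G-I)X$ are $\xi_G(X^\circ)$.

**The correction.** Fix an integer $r\ge0$. Draw independent Gaussian matrices $\Omega\in\mathbb R^{m\times2k}$, $\Psi\in\mathbb R^{n\times4k}$ and $G\in\mathbb R^{m\times k}$. The following estimate of $P_{\mathcal L}X$ uses $7k$ queries beyond the split.

1. *Deflate.* Let $U$ be an orthonormal basis of $\operatorname{range}(X^\circ\Omega)$. Set $\widehat X=U(\Psi^\top U)^\dagger\Psi^\top X^\circ$ and $Y=X^\circ-\widehat X$.
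2. *Average.* Form $\widetilde X=\widehat X+\frac1k(YG)G^\top=X^\circ+YE_G$.
3. *Trim.* Let $\Pi$ project away from the $4r$ leading left singular vectors of $\widetilde XS^{1/2}$. Return
$$\Phi_r(X)=P_{\mathcal L}\big[X-X^\circ+(\Pi\widetilde X)^\circ\big].$$

The full algorithm first finds $B_{\rm init}\in\mathcal L$ with $\|A-B_{\rm init}\|_F\le C\,\mathrm{OPT}$, as described in Section 5. It then returns

$$\widehat B=B_{\rm init}+\Phi_r(A-B_{\rm init}), \tag{6}$$

using sketches independent of $B_{\rm init}$.

**Theorem 2 (Universal bound at every confidence).** *Let $\mathcal L$ have dimension $q$, and let $\epsilon\in(0,1)$ and $\delta\le1/10$. A nonadaptive polynomial-time algorithm with $O(\min\{n,m,T\})$ queries achieves (1) for each $A$ with probability at least $1-\delta$.*

**Theorem 3 (Additive-confidence profile).** *Fix $s\ge0$, and let $\lambda$ be the $(s+1)$st largest eigenvalue of $S_L$. The same guarantee holds with*

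$$s+C\left[(1+\lambda)\log(2q)+\frac\lambda\epsilon+\ell+\min\left\{\sqrt{\frac\ell\epsilon},\ \frac{\lambda\ell}\epsilon\right\}\right] \tag{7}$$

*queries, and with $s$ queries if $\lambda=0$. One may use $S_R$ in place of $S_L$.*

Up to the value of $C$, (7) never exceeds (2). Since $\sqrt{\ell/\epsilon}\le\ell+1/\epsilon$, it also gives the additive form stated in the introduction.

**Computation model.** As in Dewasurendra (2026), the basis is explicit and arithmetic is over the reals, with spectral decompositions available. The running time is polynomial in $n,m,q,1/\epsilon$ and $\ell$. Some Gaussian matrices are redrawn until they pass a test. Each test involves only $\mathcal L$ and earlier draws, costs no query, and is passed with probability at least $1/2$. Stopping each loop after $O(\ell+\log k)$ draws adds at most $\delta/4$ to the failure probability. All query vectors are fixed before any response is seen.

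## 4 Consequences and Concrete Profiles

At fixed accuracy, the complexity passes through three regimes.

**Corollary 4.** *Fix $\epsilon<1/400$, let $q\ge2$, and leave the ambient dimensions unrestricted. Up to factors depending only on $\epsilon$, the worst-case query complexity is*

$$\begin{cases}\sqrt q,&\ell\le\sqrt q\log q,\\ \ell/\log q,&\sqrt q\log q\le\ell\le q\log q,\\ \sqrt{q\ell/\log q},&\ell\ge q\log q.\end{cases}$$

*Proof.* For fixed $\epsilon$ we have $\log D\asymp\log\ell$ and $\log D'\asymp\log q$. Compare the terms of (3) and apply Theorems 2 and 12. □

Table 2 applies Theorem 3 with $s=0$, using the values of $\|S_L\|$ computed by Dewasurendra (2026).

Table 2: Query bounds for $n\times n$ families, up to constants.

| Family | Bound (2) | Theorem 3 |
|---|---|---|
| Diagonal, circulant | $\ell(\log^2n+1/\epsilon)$ | $\log n+1/\epsilon+\ell$ |
| Toeplitz | $\ell\log n\,(\log^2n+1/\epsilon)$ | $\log n\,(\log n+1/\epsilon)+\ell$ |
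| Graph precision, degree $\Delta$ | $\ell(1+\Delta)(\log^2n+1/\epsilon)$ | $(1+\Delta)(\log n+1/\epsilon)+\ell$ |

The prediction-risk and Gaussian-precision corollaries of that paper use only the guarantee (1). They therefore hold with probability $1-\delta$ at our query counts.

## 5 Proof of the Upper Bound

### 5.1 One correction

We need two Gaussian estimates, both proved in Appendix A. Here and below, $u\ge1$.

**Lemma 5 (Offset tails).** *Let at most $q$ matrices $C_i$ satisfy (5) with $\lambda\le k$. Fix $Y$ and let $G\in\mathbb R^{m\times k}$ be Gaussian.*

*(a) With probability at least $1-e^{-u}$,*
$$\|\xi_G(Y)\|_2\le C\left[\sqrt{\frac\lambda k}\,\|Y\|_F+\frac{\sqrt u}{k}\min\big\{N(Y),\sqrt{\mu k}\,\|Y\|_F\big\}+\frac{u\sqrt\mu}{k}\|Y\|\right].$$

*(b) If also $\sum_iC_i^\top C_i\preceq\lambda I$, then with probability at least $1-e^{-u}$,*
$$\Big\|\sum_i\xi_G(Y)_i\,C_i\Big\|\le\frac{C\,N(Y)}{k}\Big(1+\sqrt{u/k}\Big)\Big((q\lambda)^{1/4}+\sqrt u\Big).$$

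The second estimate describes deflation at confidence levels beyond $e^{-k}$. Put

$$\kappa_r=\exp\left(\frac{u}{(r+1)k}\right).$$

**Lemma 6 (Deflation up to low rank).** *Fix $X$ and an integer $r\ge0$. With probability at least $1-6e^{-u}$, the residual $Y$ of step 1 satisfies $N(Y_{>4r})\le C\kappa_r^4\|X\|_F$.*

**Proposition 7 (Error of a correction).** *Let the split have leverage $\lambda\le k$. Suppose either that $r=0$, or that the split is balanced, $\lambda\le1$ and $1\le r\le u/k$. For each fixed $X$, with probability at least $1-16e^{-u}$,*

$$\|\Phi_r(X)-P_{\mathcal L}X\|_F\le C\left[\sqrt{\frac\lambda k}+\frac{\sqrt u}{k}\min\{1,\sqrt{\mu k}\}+\sqrt{r\lambda}+\kappa_r^4\frac{u\sqrt\mu}{k^{3/2}}\right]\|X\|_F. \tag{8}$$

*Proof.* Scale so that $\|X\|_F=1$. Let $r'=\lfloor u/k\rfloor\ge r$, so $\kappa_{r'}\le e$. Put

$$Y'=Y_{>4r},\qquad Y_2=Y_{>4r'},\qquad Y_1=Y'-Y_2.$$

Lemma 6 at $r$ and at $r'$ gives $N(Y')\le C\kappa_r^4$ and $N(Y_2)\le C$. Condition on $\Omega,\Psi$ for which these bounds hold.

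Lemma 5(a) bounds $\|\xi_G(Y_2)\|_2$ by the right side of (8). The matrix $Y_1$ vanishes unless $u\ge k$. In that case its rank is at most $4u/k$, so

$$\|Y_1\|\le C\kappa_r^4/\sqrt k,\qquad\|Y_1\|_F\le C\kappa_r^4\sqrt u/k.$$

Since $\lambda/k\le\mu\le\mu u/k$, Lemma 5(a) gives $\|\xi_G(Y_1)\|_2\le C\kappa_r^4u\sqrt\mu/k^{3/2}$. Hence $\|\xi_G(Y')\|_2$ is at most the right side of (8).

Let $Z=X^\circ+Y'E_G$. The $i$th coordinate of $\Phi_r(X)-P_{\mathcal L}X$ is

$$\xi_G(Y')_i+\langle C_i,\Pi\widetilde X-Z\rangle_F.$$

If $r=0$, the second term is zero and we are done.

Suppose $r\ge1$, so that $\mu=\lambda=q/k$. For a unit vector $\theta$, the matrix $C_\theta=\sum_i\theta_iC_i$ satisfies $C_\theta^\top C_\theta\preceq S$ by Cauchy–Schwarz. Thus $C_\theta=MS^{1/2}$ for some $M$ with $\|M\|\le1$. The vector of second terms therefore has norm at most $\|(\Pi\widetilde X-Z)S^{1/2}\|_*$.

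Both $\widetilde X-Z=(Y-Y')E_G$ and $\Pi\widetilde X-\widetilde X$ have rank at most $4r$. By Weyl's inequality,

$$\sigma_i(\Pi\widetilde XS^{1/2})=\sigma_{i+4r}(\widetilde XS^{1/2})\le\sigma_i(ZS^{1/2}).$$

The triangle inequality for the sum of the $8r$ largest singular values now gives

$$\|(\Pi\widetilde X-Z)S^{1/2}\|_*\le2\sum_{i\le8r}\sigma_i(ZS^{1/2}).$$

Expand

$$ZS^{1/2}=X^\circ S^{1/2}-Y'S^{1/2}+\tfrac1k(Y'G)(S^{1/2}G)^\top .$$

The first summand contributes at most $\sqrt{8r\lambda}$. The second contributes at most $8r\|Y'\|\sqrt\lambda\le C\kappa_r^4u\sqrt\lambda/k^{3/2}$. For the third, use Horn's inequality $\sum_{i\le j}\sigma_i(MM')\le\sum_{i\le j}\sigma_i(M)\sigma_i(M')$, Cauchy–Schwarz, and Lemma 14(a) for each factor. Since $N(S^{1/2})\le2\sqrt q$, its contribution is at most

$$\frac Ck\,\kappa_r^4\sqrt q\left(r+\frac uk\right)\le C\kappa_r^4\frac{u\sqrt\lambda}{k^{3/2}}.$$

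The failure probabilities total $(6+6+1+1+2)e^{-u}$. □

**Lemma 8 (Choice of parameters).** *Given $C_1\ge1$ and $c_1>0$, the following holds for every sufficiently large $C_0$. If $k\ge C_0T$, $u=C_1\ell$, and the split is balanced, then an explicit admissible $r$ makes the right side of (8) at most $c_1\sqrt\epsilon\,\|X\|_F$.*

*Proof.* The first two terms in the bracket total at most $(\sqrt q+\sqrt u)/k\le(1+\sqrt{C_1})\sqrt\epsilon/C_0$. Put $\alpha=C_1/C_0$ and assume $\alpha\le1/16$.

Suppose $k\ge C_0\ell/\log D$. Take $r=0$. Then $u/k\le\alpha\log D$, so $\kappa_0^4\le D^{1/4}$. Also

$$\frac{\epsilon k}{\mu}=\max\Big\{\epsilon k,\frac{\epsilon k^2}{q}\Big\}\ge\max\Big\{1,\frac{\epsilon\ell}{\log D},\frac{\epsilon\ell^2}{q\log^2D}\Big\}\ge\frac{cD}{\log^2D}.$$

The last term of the bracket is thus at most $C\alpha\sqrt\epsilon\,D^{-1/4}\log^2D\le C\alpha\sqrt\epsilon$.

Otherwise $k^2\ge C_0^2q\ell/(\epsilon\log D')$. Take

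$$r=\left\lfloor\min\left\{\frac{\epsilon k}{C_0q},\ \frac uk\right\}\right\rfloor.$$

Then $r\lambda\le\epsilon/C_0$. In particular $r\ge1$ forces $\lambda\le1$, so $r$ is admissible. Moreover

$$\log\kappa_r\le\max\Big\{1,\frac{C_0qu}{\epsilon k^2}\Big\}\le1+\alpha\log D'.$$

The last term is at most $\kappa_r^4u\sqrt q/k^2\le C\alpha\sqrt\epsilon\,(D')^{-1/4}\log D'\le C\alpha\sqrt\epsilon$. In both cases every term is an arbitrarily small multiple of $\sqrt\epsilon$ once $C_0$ is large. □

### 5.2 Certified least squares and the profile

We use the offset variance bound of Dewasurendra (2026, Lemma 8): under (5),

$$\mathbb E\|\xi_G(Y)\|_2^2\le\frac2k\sum_i\|C_i^\top Y\|_F^2\le\frac{2\lambda}{k}\|Y\|_F^2. \tag{9}$$

It follows from $\operatorname{Var}(g^\top Mg)\le2\|M\|_F^2$. The least-squares Hessian does not depend on $A$, so we can test it before making any query.

**Lemma 9 (Certified least squares).** *Let $k\ge C(1+\lambda)\log(2q)$. Redraw $G$ until $\mathcal H=P_{\mathcal L}\mathcal T_G|_{\mathcal L}$ satisfies $\mathcal H\succeq I/2$. Each draw passes with probability at least $1/2$. With probability at least $1-2e^{-u}$, the estimate $B=\mathcal H^{-1}P_{\mathcal L}\mathcal T_GA$ satisfies*

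$$\|B-B_\star\|_F\le C(1+u/k)\,\mathrm{OPT}.$$

*Proof.* The operator $\mathcal H$ is the average of $k$ independent positive semidefinite operators $W_a$ with mean $I$. By (9) with one column, $\mathbb EW_a^2\preceq vI$ for $v=1+2\lambda$. Hence $\mathbb Ee^{-\beta W_a}\preceq e^{-\beta+\beta^2v/2}I$ for $\beta>0$. The matrix Laplace bound (Tropp, 2012) with $\beta=1/(2v)$ gives

$$\Pr\{\lambda_{\min}(\mathcal H)\le\tfrac12\}\le e^{\beta k/2}\operatorname{tr}\exp\Big(\sum_a\log\mathbb Ee^{-\beta W_a}\Big)\le qe^{-k/(8v)}\le\tfrac12.$$

Conditioning on acceptance at most doubles the probability of any event. Finally, $B-B_\star=\mathcal H^{-1}P_{\mathcal L}(\mathcal T_G-I)R$ has norm at most $2\|\xi_G(R^\circ)\|_2$. Apply Lemma 5(a). □

*Proof of Theorem 3.* Let $\ker Q$ be spanned by the $s$ leading eigenvectors of $S_L$, and let $Q'=I$. If $\lambda=0$, then $B_\star=P_{\mathcal L}(A-A^\circ)$ is known. Otherwise take $u=4\ell$, and let $k\ge u$ be a large constant multiple of the bracket in (7).

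Lemma 9 supplies $B_{\rm init}$ with $\|A-B_{\rm init}\|_F\le C\,\mathrm{OPT}$. Use (6) with $r=0$. Since $u\le k$, the last term of (8) is at most $e^4$ times the second. The first two terms total at most

$$\sqrt{\lambda/k}+\min\big\{\sqrt u/k,\ \sqrt{\lambda u/k}\big\},$$

which is a small multiple of $\sqrt\epsilon$. Now (4) gives (1), except with probability $18e^{-u}\le\delta/2$. Transposition gives the statement for $S_R$. □

### 5.3 Initializers at the optimal budget

From now on the split is balanced and $k=\lceil C_0T\rceil$, with $C_0$ sufficiently large. Lemma 9 alone is no longer enough. Its error grows with $\ell/k$, and its hypothesis fails when $q$ is close to $k^2$. The approximation constants in the next two lemmas do not depend on $C_0$.

**Lemma 10 (Few parameters).** *If $q\le k$, then $O(k)$ nonadaptive queries give $\|A-B_{\rm init}\|_F\le C\,\mathrm{OPT}$ with probability at least $1-\delta/4$.*

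*Proof.* Here $\lambda\le1$ and $k\ge C_0\sqrt q$, so Lemma 9 applies. With $u=4\ell$ it gives $B^{(0)}$ such that

$$e_0:=\|B^{(0)}-B_\star\|_F\le K\,\mathrm{OPT},\qquad K=C(1+\ell/k)\ge2.$$

If $\ell\le k$, return $B^{(0)}$. Otherwise $q\le k<\ell$, and so $q\log(CK)\le C'\ell$ for an absolute $C'$.

By Lemma 8 we may draw two independent corrections $\Phi,\Phi'$. On a fixed $X$, each has error at most $\|X\|_F/10$, except with probability $16e^{-C_1\ell}$. Set $\rho=\|\Phi(A-B^{(0)})\|_F$, so that

$$|\rho-e_0|\le(e_0+\mathrm{OPT})/10. \tag{10}$$

If $\rho=0$, return $B^{(0)}$, which is accurate by (10). Otherwise let $\mathcal K\subset\mathcal L$ be the ball of radius $2\rho$ about $B^{(0)}$. In coordinates, consider the lattice $B^{(0)}+\frac{\rho}{K\sqrt q}\mathbb Z^q$. Rounding to it moves a point by at most $\rho/(2K)\le\mathrm{OPT}$.

A volume comparison shows that at most $(CK)^q\le e^{C'\ell}$ lattice points lie within $3\rho$ of $B^{(0)}$. They are independent of $\Phi'$. With $C_1=C'+4$, a union bound makes $\Phi'$ accurate on $A-B$ for all of these points $B$ at once. Reusing the responses of $\Phi'$, perform $\lceil\log K\rceil$ steps of

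$$B^{(i+1)}=\operatorname{round}\Big(\operatorname{proj}_{\mathcal K}\big(B^{(i)}+\Phi'(A-B^{(i)})\big)\Big).$$

Every iterate is one of these lattice points.

If $e_0\le\mathrm{OPT}$, every iterate is within $e_0+3\rho\le5\,\mathrm{OPT}$ of $B_\star$. If $e_0>\mathrm{OPT}$, then (10) puts $B_\star$ in $\mathcal K$. The errors $e_i=\|B^{(i)}-B_\star\|_F$ then satisfy $e_{i+1}\le(e_i+\mathrm{OPT})/10+\mathrm{OPT}$, so the last one is at most $3\,\mathrm{OPT}$. The total failure probability is at most $34e^{-4\ell}\le\delta/4$. □

For larger $q$ this union bound can be too expensive. Instead we fit a nested sequence of subspaces with shrinking sketches. Small sketches are unreliable on residuals with large singular values. We therefore first learn each residual in operator norm and subtract its leading part.

**Lemma 11 (Many parameters).** *The conclusion of Lemma 10 also holds if $q>k$.*

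*Proof.* Since $k\ge C_0\sqrt q>C_0\sqrt k$, we may assume that $k$ exceeds any given absolute constant.

We first check that $\ell\le(C/C_0)k\log k$. If $k\ge C_0\ell/\log D$, then $D\le2\ell^2$ gives $\ell\le Ck^2$, and hence $\log D\le C\log k$. Otherwise $\ell\le C_0^{-2}k^2\log(2y)/y$ with $y=q/\epsilon>k$, and $\log(2y)/y$ is decreasing in this range. The claim follows in both cases. Set

$$u=10^{-3}k\log k\ge8\ell.$$

*Step 1: a flag of subspaces.* Start with $\mathcal M_0=\mathcal L$. Suppose $\mathcal M_j$ has dimension $q_j>0$ and orthogonal projector $P_j$, and let $k_j=\lceil2^{-j}k\rceil$. Enlarge $\ker Q$ in the balanced split by the $k_j$ leading eigenvectors of the left partial trace of $\mathcal M_j$. This split has leverage $q_j/k_j$ for $\mathcal M_j$. The symbol $\circ$ continues to refer to the balanced split.

Draw a Gaussian $G_j$ with $k_j$ columns. Let $\mathcal T_j$ be its sketch operator for the enlarged split, and let $\mathcal H_j=P_j\mathcal T_j|_{\mathcal M_j}$. Summing (9) over a basis gives $\mathbb E\|\mathcal H_j-I\|_F^2\le2q_j^2/k_j^2$. Redraw $G_j$ until $\|\mathcal H_j-I\|_F^2\le4q_j^2/k_j^2$.

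Let $\mathcal M_{j+1}$ be spanned by the eigenvectors of $\mathcal H_j$ with eigenvalue below $1/2$. Then $q_{j+1}\le16q_j^2/k_j^2$. Stop at the first $J$ with $\mathcal M_J=\{0\}$.

The numbers $a_j=4^jq_j/k^2$ satisfy $a_{j+1}\le64a_j^2$ and $a_0\le1/256$. Hence

$$q_j/k_j^2\le a_j\le4^{-2^j}.$$

For $j<J$ we have $a_j\ge k^{-2}$, so $2^j\le\log_2k$. Thus $J=O(\log\log k)$ and $k_j\ge k/\log_2k$. The flag uses $\sum_j2k_j=O(k)$ queries, none of which depends on $A$.

*Step 2: a sweep along the flag.* Let $X\in A+\mathcal L$. Let $\mathcal G_j$ invert $\mathcal H_j$ on $\mathcal M_j\ominus\mathcal M_{j+1}$ and vanish on $\mathcal M_{j+1}$. Starting from $B^{(0)}=0$, set

$$B^{(j+1)}=B^{(j)}+\mathcal G_jP_j\big[\mathcal T_j(X-B^{(j)}-F_j)+F_j\big].$$

Here $F_j$ is a known matrix chosen without using $G_j,G_{j+1},\dots$. Note that $B^{(j)}\perp\mathcal M_j$. Define

$$R_j=X-B^{(j)}-P_jX,$$

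so that $R_j\perp\mathcal M_j$, $R_0=R$ and $R_J=X-B^{(J)}$. Also $\|R_j\|_F\ge\mathrm{OPT}$, because $R_j\in A+\mathcal L$.

Substituting $X-B^{(j)}=P_jX+R_j$ shows that the increment equals $(P_j-P_{j+1})X+Z_j$, where

$$Z_j=\mathcal G_jP_j(\mathcal T_j-I)(R_j-F_j).$$

Therefore $R_{j+1}=R_j-Z_j$.

Put $V_j=(R_j-F_j)^\circ$. Given everything drawn before $G_j$, this matrix is fixed, and $G_j$ is Gaussian conditioned on an event of probability at least $1/2$. Passing to the enlarged split does not increase the norms of $V_j$. Lemma 5(a), with $k_j$ columns, shows that except with probability $2e^{-u}$,

$$\|Z_j\|_F\le C\sqrt{a_j}\,\|V_j\|_F+C\log^2k\,\Big(\|V_j\|+\|V_j\|_F/\sqrt k\Big). \tag{11}$$

*Step 3: a crude sweep.* Sweep on $A$ with every $F_j=0$, and call the output $B'$. By (11), $\|R_{j+1}\|_F\le C\log^2k\,\|R_j\|_F$. Hence $X=A-B'$ satisfies

$$\|X\|_F\le(C\log^2k)^J\,\mathrm{OPT}\le k^{0.01}\,\mathrm{OPT}.$$

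*Step 4: an operator-norm estimate.* Compute $\Phi_0(X)$ with fresh sketches, and keep its $\widehat X$. Since $\kappa_0^4=k^{0.004}$, Lemma 6 gives $N(Y)\le k^{0.02}\,\mathrm{OPT}$ for $Y=X^\circ-\widehat X$.

Draw a second, independent flag. From here on the notation of Steps 1 and 2 refers to it. Put

$$\Delta_j=\big(P_j(\Phi_0(X)-X)\big)^\circ .$$

If $C_i$ are the compressions of an orthonormal basis of $\mathcal M_j$, then $\Delta_j=\sum_i\xi_G(Y)_iC_i$. This basis extends to one of $\mathcal L$, so both partial traces of the $C_i$ are at most $\lambda I$. The matrix $G$ is independent of $Y$ and of the second flag, and $q\lambda\le k^3$. Lemma 5(b) gives $\|\Delta_j\|\le Ck^{-0.23}\sqrt{\log k}\,\mathrm{OPT}$ for every $j<J$. As $\|Y\|\le k^{-0.48}\,\mathrm{OPT}$,

$$\|Y+\Delta_j\|\le\tau:=k^{-1/5}\,\mathrm{OPT}. \tag{12}$$

*Step 5: a sweep with control variates.* Sweep on $X$ along the second flag. Before stage $j$, the matrix

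$$\widetilde R_j=\widehat X-\big(B^{(j)}+P_j\Phi_0(X)\big)^\circ$$

is known, and $R_j^\circ-\widetilde R_j=Y+\Delta_j$. Let $F_j$ be a best approximation of $\widetilde R_j$ of rank at most $h=\lfloor k^{1/5}\rfloor$. By (12) and Weyl's inequality,

$$\|V_j\|\le2\tau+\frac{\|R_j\|_F}{\sqrt{h+1}}\le3k^{-1/10}\|R_j\|_F,\qquad \|V_j\|_F\le2\|R_j\|_F+\sqrt h\,\tau\le3\|R_j\|_F.$$

Now (11) gives

$$\|R_{j+1}\|_F\le\Big(1+C\sqrt{a_j}+Ck^{-1/10}\log^2k\Big)\|R_j\|_F.$$

The product of these factors over $j<J$ is bounded by an absolute constant. Thus $B_{\rm init}=B'+B^{(J)}$ has the required accuracy. The total failure probability is $O(\log\log k)e^{-u}\le e^{-u/2}\le\delta/4$. □

*Proof of Theorem 2.* If $k\ge\min\{n,m\}$, read all of $A$. Otherwise Lemma 10 or Lemma 11 gives $\|A-B_{\rm init}\|_F\le C_2\,\mathrm{OPT}$, with $C_2$ independent of $C_0$. Apply Proposition 7 to $X=A-B_{\rm init}$, choosing $r$ by Lemma 8 with $C_1=4$ and $c_1=1/C_2$. The output (6) satisfies $\|\widehat B-B_\star\|_F\le\sqrt\epsilon\,\mathrm{OPT}$, and (4) gives (1). The initializer, the correction and the redraw loops each fail with probability at most $\delta/4$. The number of queries is $O(k)=O(T)$. □

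## 6 Lower Bounds and Optimality

**Theorem 12 (Joint lower bound).** *Let $q,n,m\ge1$, $\epsilon<1/400$ and $\delta\le1/10$. Suppose every linear family of dimension at most $q$ in $\mathbb R^{n\times m}$ has a randomized adaptive algorithm that makes at most $t$ two-sided queries and achieves (1) on each input with probability at least $1-\delta$. Then $t\ge c\min\{n,m,T\}$.*

When the ambient size is unrestricted, a disjoint diagonal block raises the dimension to exactly $q$, as in Dewasurendra (2026).

We run the algorithm on a $d\times d$ Gaussian matrix $W$, whose density we call $\varphi$. The transcript includes the algorithm's random seed. Let $U$ and $V$ be the spans of the left and right query vectors, and let $Q_U,Q_V$ project onto their orthogonal complements.

Given the transcript, $W-Q_UWQ_V$ is known and $Q_UWQ_V$ is standard Gaussian on $U^\perp\otimes V^\perp$. This familiar fact follows by induction on the queries. Each query is fixed by the earlier responses and reveals an orthogonal projection of the remaining Gaussian block. The complementary projection is independent of it.

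A *hidden shift* is a function $M$ of the transcript with $M=Q_UMQ_V$. The inputs $W$ and $W+M$ produce the same transcript, and hence the same output.

**Lemma 13 (Hidden shift).** *Suppose a hidden shift always satisfies $\|M\|_F\le d$ and $\|P_{\mathcal L}M\|_F\ge10\sqrt\epsilon\,d$. Suppose a fixed probability density $\psi$ satisfies $\psi(W+M)\ge e^{-h}\varphi(W)$ with probability at least $3/4$. Then $\ell\le h+1$.*

*Proof.* Given the transcript, $M$ is a fixed translation of the unseen block. Translation invariance of Lebesgue measure gives, for every nonnegative $f$ that may also depend on the seed,

$$\mathbb E\left[f(W+M)\frac{\varphi(W+M)}{\varphi(W)}\right]=\mathbb Ef(W).$$

Take $f=\mathbf 1_{\rm fail}\,\psi/\varphi$. The right side is the failure probability on an input drawn from $\psi$. Hence

$$\mathbb E\left[\mathbf 1_{\rm fail}(W+M)\frac{\psi(W+M)}{\varphi(W)}\right]\le\delta. \tag{13}$$

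With probability at least $3/4$ we have $\|W\|_F\le2d$. In that case one output cannot succeed on both $W$ and $W+M$, since (4) would give $\|P_{\mathcal L}M\|_F\le\sqrt{3\epsilon}\,(2d+3d)<10\sqrt\epsilon\,d$. So with probability at least $1-\frac14-\frac14-\frac1{10}=0.4$, the integrand in (13) is at least $e^{-h}$. Therefore $0.4e^{-h}\le\delta$. □

*Proof of Theorem 12.* No algorithm succeeds on a nonzero family without queries, so $t\ge1$. We may assume $8t\le\min\{n,m\}$. The three constructions below have $4t\le d\le8t$ and are padded with zeros. Let $F$ project onto $(U+V)^\perp$. Its rank is at least $3d/4$.

*The term $\sqrt{q/\epsilon}$.* Let $d$ be a power of two. Tensor products of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

give $d^2$ orthogonal matrices that are pairwise Frobenius orthogonal. Take $p=\min\{q,d^2\}$ of them, divided by $\sqrt d$, as the basis. Each satisfies $\|Q_UB_iQ_V\|_F^2\ge1-t/d\ge3/4$.

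Given the transcript, $Z=B_\star-\widehat B$ is therefore a Gaussian vector with $\mathbb E\|Z\|_F^2\ge3p/4$. Every Gaussian vector satisfies $\mathbb E\|Z\|_F^4\le3(\mathbb E\|Z\|_F^2)^2$. By Paley–Zygmund, $\|Z\|_F^2\ge3p/40$ with probability at least $0.27$.

With probability at least $0.8$, the algorithm succeeds and $\|W\|_F^2\le10d^2$. These two events intersect, so (4) gives $p\le400\epsilon d^2<d^2$. Thus $p=q$, and $t\ge c\sqrt{q/\epsilon}$.

*The term $\sqrt{\ell/\epsilon}$.* Let $d=4t$, $\mathcal L=\operatorname{span}\{I_d\}$ and $M=14\sqrt{\epsilon d}\,F$. Then $\|M\|_F\le14\sqrt\epsilon\,d\le d$ and $\|P_{\mathcal L}M\|_F=\operatorname{tr}M/\sqrt d\ge10\sqrt\epsilon\,d$.

Take $\psi=\varphi$. Given the transcript, $\langle W,M\rangle_F$ is centered Gaussian with variance $\|M\|_F^2$. With probability at least $3/4$,

$$\log\frac{\varphi(W)}{\varphi(W+M)}\le\|M\|_F+\tfrac12\|M\|_F^2\le\tfrac12+196\epsilon d^2.$$

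Lemma 13 gives $\ell\le3/2+196\epsilon d^2$. Since $\ell\ge\log10>2$, we get $t\ge c\sqrt{\ell/\epsilon}$.

*The minimum in (3).* Set

$$p=\min\{q,4t\},\qquad b=\lceil4t/p\rceil,\qquad d=pb,\qquad r=\lceil200\epsilon b\rceil,\qquad\sigma=14\sqrt{\epsilon b}\,d/r.$$

Let $\mathcal L$ be spanned by the projectors $I_1,\dots,I_p$ onto $p$ disjoint coordinate blocks of size $b$. Some block has $\operatorname{tr}(FI_iF)\ge3b/4$. The matrix $FI_iF$ has rank at most $b$, and $r\le\lceil b/2\rceil\le\min\{b,\operatorname{rank}F\}$. So its $r$ largest eigenvalues sum to at least $3r/4$.

Let $\Pi$ project onto corresponding eigenvectors in the range of $F$, and put $M=\sigma\Pi$. This is a hidden shift, and

$$\|M\|_F=\sigma\sqrt r\le d,\qquad\|P_{\mathcal L}M\|_F\ge\frac{3\sigma r}{4\sqrt b}\ge10\sqrt\epsilon\,d.$$

A volumetric net of orthonormal $r$-frames gives a fixed set $\mathcal N$ of at most $(1+4\sigma/\sqrt d)^{rd}$ rank-$r$ projectors that approximates every rank-$r$ projector to within $\sqrt d/\sigma$ in operator norm. Let $\psi$ be the average of $\varphi(\cdot-\sigma\Pi')$ over $\Pi'\in\mathcal N$.

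For the nearest $\Pi'$, the matrix $\Delta=M-\sigma\Pi'$ has rank at most $2r$ and $\|\Delta\|\le\sqrt d$. With probability at least $3/4$ we have $\|W\|\le8\sqrt d$, and then

$$\frac{\psi(W+M)}{\varphi(W)}\ge\frac{\exp\big(-\langle W,\Delta\rangle_F-\frac12\|\Delta\|_F^2\big)}{|\mathcal N|}\ge\frac{e^{-17rd}}{|\mathcal N|}.$$

Lemma 13 yields

$$\ell\le Crt\log\big(2+\epsilon bt/r^2\big). \tag{14}$$

If $\epsilon t\le q$, then $b\le1+4t/q$ and $r\le C$. So (14) reads $\ell\le Ct\log(2+\epsilon t+\epsilon t^2/q)$. Either $t\ge\ell$ or this logarithm is at most $\log D$. In both cases $t\ge c\ell/\log D$.

If $\epsilon t>q$, then $b\asymp t/q$ and $r\asymp\epsilon t/q$. So (14) reads $\ell\le C(\epsilon t^2/q)\log D'$, which gives $t\ge c\sqrt{q\ell/(\epsilon\log D')}$.

The three constructions together give $t\ge cT$. □

Theorems 2 and 12 agree up to an absolute constant. In particular, adaptivity improves the worst-case query count by at most a constant factor, at any confidence level.

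## 7 Related Work and Discussion

The closest work is Dewasurendra (2026). The partial-trace split, the least-squares estimator in Lemma 9 and the variance bound (9) are taken from that paper. Its one-parameter Gaussian lower bound is the constant-confidence precursor of our second construction. The general problem was posed by Amsel et al. (2026a), whose arXiv version also records a later $(1+\epsilon)$ guarantee for finite families.

For special families, Amsel et al. (2026b) treat fixed sparsity and amplify by a median. Gallmeier and Otto (2026) treat prescribed row spaces with one-sided queries. Musco and Ramesh (2026) peel rows and columns of a sparsity pattern with fresh sketches. Our flag is similar in spirit, although it peels eigenspaces of a sketched Hessian.

Deflating before averaging comes from Hutch++ (Meyer et al., 2021), and Baston and Nakatsukasa (2022) applied it to diagonals. Jiang et al. (2021) showed that a nonadaptive version estimates a positive semidefinite trace with $O(\sqrt\ell/\epsilon+\ell)$ queries. They also proved a nonadaptive lower bound containing the term $\ell/\log\ell$. Woodruff et al. (2022) proved adaptive confidence lower bounds for trace estimation, including a Gaussian argument related to our $\sqrt{\ell/\epsilon}$ term. Spiked Gaussian inputs were used for matvec lower bounds by Simchowitz et al. (2018).

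Step 1 of the correction is the generalized Nyström approximation (Clarkson and Woodruff, 2009; Nakatsukasa, 2020). Its analysis starts from the decomposition of Halko et al. (2011). The principle that several small singular values are much less likely than one goes back to Szarek (1991).

Two questions remain. Theorem 12 is a worst case over families, and we do not determine the optimal confidence dependence of each individual family. Also, the constants in Lemma 11 are large, and a simpler initializer with the same guarantee would be useful.

## A Gaussian Estimates

We use three standard facts.

*Concentration.* A nonnegative $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr\{f>\mathbb Ef+b\sqrt{2u}\}\le e^{-u}$ and $\|f\|_{L_u}\le\mathbb Ef+Cb\sqrt u$. By Markov's inequality, any nonnegative variable exceeds $e$ times its $L_u$ norm with probability at most $e^{-u}$.

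*Expected norm.* If $G$ is Gaussian with $p$ columns, then $\mathbb E\|YG\|\le\|Y\|_F+\sqrt p\,\|Y\|$ (Halko et al., 2011, Proposition 10.1).

*Decoupling* (Arcones and Giné, 1993). If $H$ is an independent copy of $G\in\mathbb R^{m\times k}$ and $f$ is a seminorm, then

$$\|f(E_G)\|_{L_u}\le\tfrac2k\|f(GH^\top)\|_{L_u}. \tag{15}$$

Indeed, Jensen's inequality replaces $GG^\top-kI$ by $GG^\top-HH^\top$. Rotating the pair $(G,H)$ shows that this has the law of $GH^\top+HG^\top$.

*Proof of Lemma 5.* By (15) we may replace $\xi_G(Y)$ by $\frac2kz$, where $z_i=\langle C_i^\top YG,H\rangle_F$. For unit $\theta$, condition (5) gives $\|C_\theta\|_F\le1$ and $\|C_\theta\|\le\sqrt\mu$. Given $G$, the vector $z$ is centered Gaussian. Its covariance has trace at most $\lambda\|YG\|_F^2$ and operator norm $w(G)^2$, where

$$w(G)=\sup_{\|\theta\|_2=1}\|C_\theta^\top YG\|_F\le\min\big\{\|YG\|,\ \sqrt\mu\,\|YG\|_F\big\}.$$

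(a) The conditional $L_u$ norm of $\|z\|_2$ is at most $\sqrt\lambda\|YG\|_F+C\sqrt u\,w(G)$. The functions $\|YG\|_F$ and $w(G)$ have Lipschitz constants at most $\|Y\|$ and $\sqrt\mu\|Y\|$. Hence

$$\big\|\|YG\|_F\big\|_{L_u}\le\sqrt k\|Y\|_F+C\sqrt u\|Y\|,$$

$$\|w\|_{L_u}\le\min\{N(Y),\sqrt{\mu k}\|Y\|_F\}+C\sqrt{u\mu}\,\|Y\|.$$

Since $\lambda\le\mu k$, the cross term $\sqrt{\lambda u}\,\|Y\|$ is at most $\sqrt u$ times the minimum. This proves (a).

(b) Let $\Gamma=\sum_ig_iC_i$ with independent standard normal $g_i$. Given $G$, adding an independent centered Gaussian to $z$ raises its covariance to $\|YG\|^2I$. By Jensen's inequality, the $L_u$ norm of $\|\sum_iz_iC_i\|$ is at most the product of the $L_u$ norms of $\|YG\|$ and $\|\Gamma\|$.

The first of these is at most $CN(Y)(1+\sqrt{u/k})$. For the second, Wick's formula and $\operatorname{tr}(M^2)\le\|M\|_F^2$ give

$$\mathbb E\operatorname{tr}(\Gamma\Gamma^\top)^2\le\operatorname{tr}\Big(\sum_iC_iC_i^\top\Big)^2+2\operatorname{tr}\Big(\sum_iC_i^\top C_i\Big)^2\le3q\lambda.$$

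Since $\|\Gamma\|$ is 1-Lipschitz in $g$, its $L_u$ norm is at most $(3q\lambda)^{1/4}+C\sqrt u$. □

Write $\|Z\|_{(j)}=(\sum_{i\le j}\sigma_i(Z)^2)^{1/2}$.

**Lemma 14 (Intermediate singular values).** *Let $j\ge1$.*

*(a) If $Y$ is fixed and $G$ is Gaussian with at most $4k$ columns, then $\|YG\|_{(j)}\le2N(Y)(\sqrt j+\sqrt{u/k})$ with probability at least $1-e^{-u}$.*

*(b) If $\Gamma\in\mathbb R^{\nu\times p}$ is Gaussian and $p\le\nu/2$, then $\sigma_j(\Gamma^\dagger)\le Ce^{3u/(j\nu)}/\sqrt\nu$ with probability at least $1-2e^{-u}$.*

*Proof.* (a) The mean is at most $\sqrt j\,\mathbb E\|YG\|\le2\sqrt j\,N(Y)$. The Lipschitz constant is at most $\|Y\|\le N(Y)/\sqrt k$.

(b) Assume $j\le p$, and put $x=u/(j\nu)$. By concentration, $\|\Gamma\|_{(j)}\le(2+\sqrt{2x})\sqrt{j\nu}$ except with probability $e^{-u}$.

Suppose this bound holds and $\sigma_j(\Gamma^\dagger)\ge1/(\eta\sqrt\nu)$, where $\eta<1$. Then some $F\in\mathbb R^{p\times j}$ with orthonormal columns has $\|\Gamma F\|_F\le\eta\sqrt{j\nu}$. Such frames have an operator-norm $\eta$-net of size at most $(3/\eta)^{pj}$. The nearest net point $F'$ satisfies $\|\Gamma(F-F')\|_F\le\eta\|\Gamma\|_{(j)}$, and so

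$$\|\Gamma F'\|_F\le\eta(3+\sqrt{2x})\sqrt{j\nu}.$$

For fixed $F'$, the variable $\|\Gamma F'\|_F^2$ is $\chi^2_{j\nu}$, and $\Pr\{\chi^2_{j\nu}\le a^2j\nu\}\le(\sqrt e\,a)^{j\nu}$. The union bound over the net is at most

$$\big[\sqrt{3e\eta}\,(3+\sqrt{2x})\big]^{j\nu}.$$

For $\eta=ce^{-3x}$ with $c$ small, this is at most $e^{-xj\nu}=e^{-u}$. □

*Proof of Lemma 6.* We first record a consequence of Lemma 14. Let $G$ be Gaussian with $\nu\in\{2k,4k\}$ columns. Fix a matrix $M$ and a matrix $V$ with at most $\nu/2$ orthonormal columns. Put $Z=MG(V^\top G)^\dagger$. Except with probability $3e^{-u}$,

$$\sigma_{2r+1}(Z)\le\sigma_{r+1}(MG)\,\sigma_{r+1}\big((V^\top G)^\dagger\big)\le C\kappa_r^2N(M)/\sqrt k.$$

No independence between the two factors is needed. As $Z$ has rank at most $2k$,

$$N(Z_{>2r})\le C\kappa_r^2N(M). \tag{16}$$

Since $\|X^\circ\|_F\le\|X\|_F$, we may assume $X=X^\circ$. Let $V$ hold the $\min\{k,\operatorname{rank}X\}$ leading right singular vectors of $X$. Almost surely $V^\top\Omega$ has full row rank, so

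$$W:=X-X\Omega(V^\top\Omega)^\dagger V^\top=X_{>k}-X_{>k}\Omega(V^\top\Omega)^\dagger V^\top .$$

We have $N(X_{>k})\le2\|X\|_F$. By (16), $W=W_0+W_1$ with $\operatorname{rank}W_0\le2r$ and $N(W_1)\le C\kappa_r^2\|X\|_F$.

The matrix $O=I-U(\Psi^\top U)^\dagger\Psi^\top$ almost surely annihilates $\operatorname{range}(X\Omega)$. Hence

$$Y=OX=OW=OW_0+W_1-U(\Psi^\top U)^\dagger\Psi^\top W_1.$$

The matrices $U$ and $W_1$ do not depend on $\Psi$. Applying (16) to $W_1^\top\Psi(U^\top\Psi)^\dagger$ writes the last term as a matrix of rank at most $2r$ plus one of $N$-norm at most $C\kappa_r^2N(W_1)$.

So $Y$ is within $C\kappa_r^4\|X\|_F$, in the norm $N$, of a matrix of rank at most $4r$. The truncated singular value decomposition is optimal in both the Frobenius and operator norms, which gives the bound on $N(Y_{>4r})$. □
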